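# Optimal Stopping Of The Rank Sum To Generate A Discrete Uniform Distribution From A Biased Coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei obtains a uniform residue modulo a prime $p$ from a coin of unknown bias by adding up the positions of the heads, using at least $p$ flips. This article keeps that output, the rank sum, and asks how soon the flipping can stop. For every modulus $n$ we give an explicit stopping rule, without preprocessing or extra randomness, that makes the rank sum exactly uniform for every head probability $a\in(0,1)$. For fixed $a$ and $n\to\infty$ it uses $(\frac23+o(1))\sqrt{2n/a}$ flips on average, which is optimal for this output. We also determine the second term of the optimum, a saving of order $n^{1/4}$, and show that not knowing the bias exactly halves its coefficient. If the rank sum modulo $n$ must also be independent of the number of flips, one rule is fastest for all biases, and it needs order $n^{2/3}$ flips.

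## 1. Background

Von Neumann [15] showed how to obtain a fair bit from a coin of unknown bias. Hoeffding and Simons [10] made his procedure faster, and Dijkstra [7] extended it to a prime number $p$ of outcomes. Lei [11] found a particularly simple output for Dijkstra's scheme, namely the sum of the positions of the heads modulo $p$. The scheme costs at least $p$ flips, and a composite modulus is handled one prime factor at a time.

When the output may be any function of the flips, far fewer flips are needed. Seroussi and Weinberger [14] obtain $n$ equally likely outcomes from $\log n/h(a)+O(\log\log n)$ flips on average, where $h$ is the entropy function. See Gravel [8] for recent work on such samplers.

In this article the output is fixed to be the rank sum modulo $n$, and the only freedom is when to stop. This is a Skorokhod embedding problem in which one stopping time has to work for every bias. Optimal stopping rules for a known Markov chain were studied by Aldous and Diaconis [1] and by Lovász and Winkler [12]. The latter authors also stop an unknown chain exactly at stationarity, in time polynomial in its maximum hitting time [13]. We know of no earlier work on the optimal time for the rank sum, and of no earlier rule for it that takes $o(n)$ flips with an unknown bias.

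Write $b=1-a$ and $T=\sqrt{2n/a}$. We prove that, for fixed $a$ and $n\to\infty$, the least expected number of flips is as follows.

| Requirement on the rank sum modulo $n$ | Least expected number of flips |
|---|---|
| Uniform for one known bias $a$ | $\frac23T-(\kappa+o(1))\sqrt{bT/a}$ |
| Uniform for every bias | $\frac23T-(\frac\kappa2+o(1))\sqrt{bT/a}$ |
| Uniform and independent of the number of flips, for every bias | $(c_*+o(1))\,(n^2/ab)^{1/3}$ |

Here $\kappa>0$ is the value of a Brownian stopping problem, and $c_*\approx0.96$ is explicit. The factorization of $n$ plays no role.

Section 2 restates Lei's method as a stopping rule, and Section 3 explains the ideas informally. Section 4 gives the explicit rule. Section 5 proves the first two rows of the table, and Section 6 proves the third. A lemma on Brownian motion is proved in Appendix A.

## 2. Introduction to the Rank Sum Method

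Let $X_0,X_1,\dots$ be independent flips, equal to $1$ (head) with probability $a\in(0,1)$ and to $0$ otherwise. The head count and the rank sum of the first $t$ flips are
$$N_t=\sum_{i<t}X_i,\qquad S_t=\sum_{i<t}iX_i .$$

Fix $n\ge2$. A *rule* is a stopping time $\tau$ for the filtration $\mathcal F_t=\sigma(X_0,\dots,X_{t-1})$, and its output is $S_\tau \bmod n$. A rule is

- *fair at $a$* if, under $\mathbb P_a$, it is almost surely finite and its output is uniform;
- *fair* if it is fair at every $a\in(0,1)$;
- *even* if it is fair and its output is independent of $\tau$ for every $a$ (the term is adapted from [10]).

Lei's algorithm flips blocks of $p$ coins until a block is not constant. For an odd prime $p$, a constant block adds $0$ to the rank sum modulo $p$. The algorithm is therefore an even rule, with mean $p/(1-a^p-b^p)$.

We will use the martingale $M_t=S_t-a\binom t2$. Summation by parts gives
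$$M_t=(t-1)(N_t-at)-\sum_{s<t}(N_s-as).\tag{1}$$
So $|M_t|\le2t\max_{s\le t}|N_s-as|$. By Doob's inequality and Wald's identity, every integrable rule $\tau\ge1$ satisfies
$$\mathbb E(M_\tau/\tau)^2\le16ab\,\mathbb E\tau.\tag{2}$$

Implied constants may depend on $a$, but are uniform on compact subsets of $(0,1)$. An event is *negligible* if its probability is $O(n^{-K})$ for every $K$.

## 3. Heuristic Explanation of the Construction

The rank sum has mean about $at^2/2$ and standard deviation of order $t^{3/2}$. It needs order $n^{2/3}$ flips to spread over all residues, and an even rule has to wait that long. However, it travels once around the residues in only $T$ flips. If we draw a uniform target $U\in\{0,\dots,n-1\}$ and stop near it, we use about $\mathbb E\sqrt{2U/a}\approx\frac23T$ flips.

The obstacle is that the rank sum moves in jumps of order $\sqrt n$, and the law of its overshoot depends on $a$ and $U$. Von Neumann's method suggests a remedy. Exchanging HT and TH preserves probability and changes the rank sum by $1$, so the rank sum contains an exactly fair bit. Exchanges over longer distances give a fair bit in each binary place. The rank sum thus contains exactly uniform summands longer than a jump, and these can absorb the overshoot.

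The second term comes from choosing the target along the way, so as to stop when $S_t$ is ahead of its mean. If $a$ is unknown, the part of the lead explained by the head count cannot be told apart from a larger bias. Removing that part reduces the variance from $abt^3/3$ to $abt^3/12$, which halves the usable lead.

## 4. Generating Uniform Distribution in $O(\sqrt n)$ Flips

For $j\ge0$, put $d=2^{\lfloor j/3\rfloor}$ and $\ell=2^j/d$, so that $d^2\le\ell\le2\cdot2^{2j/3}$. A *trial of order $j$*, started at time $c$, makes $2\ell$ flips and forms the walk
$$D_i=\sum_{u<i}(X_{c+\ell+u}-X_{c+u}),\qquad 0\le i\le\ell .$$
The trial succeeds if $|D_i|=d$ for some $i$. Take the first such $i$. The *digit* of the trial is $1$ if $D_i=d$, and $0$ if $D_i=-d$. Its *reflection* exchanges $X_{c+u}$ and $X_{c+\ell+u}$ for all $u<i$. A trial of order $0$ is von Neumann's.

> **Algorithm 1.** $\mathcal H(J)$: Placing a Uniform Summand in the Rank Sum
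>
> **Input:** An integer $J\geq1$, a sequence of flips
>
> **Output:** An integer $V\in\{0,\dots,2^J-1\}$
>
> 1. For $j=0,\dots,J-1$, repeat trials of order $j$ until one succeeds, and let $\xi_j$ be its digit.
> 2. Return $V=\sum_j2^j\xi_j$.

**Lemma 1.** *Run $\mathcal H(J)$ consecutively $L$ times, obtaining $V_1,\dots,V_L$ and ending at time $t_0$. Let $\mathcal G$ be the $\sigma$-field of events invariant under the reflections of the successful trials.*

*(i) Every trial succeeds with probability at least a positive constant depending only on $a$.*

*(ii) Given $\mathcal G$, the $V_i$ are independent and uniform on $\{0,\dots,2^J-1\}$.*

*(iii) The time $t_0$, the later flips, and $S^\circ_t=S_t-\sum_iV_i$ for $t\ge t_0$ are $\mathcal G$-measurable. Moreover $S_t^\circ\ge0$.*

*Proof.* A trial succeeds whenever $|D_{d^2}|\ge d$. This event has positive probability for each $d$, and by the central limit theorem the probability has a positive limit. This proves (i).

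A reflection negates $D_0,\dots,D_i$. It therefore preserves $i$, is an involution, and changes the digit. It preserves the head count and adds $-\ell D_i=\mp2^j$ to the rank sum. Hence it preserves both $\mathbb P_a$ and the quantity $S_t-2^j\xi_j$ for $t\geq t_0$.

The reflections act on disjoint sets of flips and do not change which trials succeed. They generate a measure-preserving action of $(\mathbb Z/2)^{LJ}$ that is transitive on the possible lists of digits. This proves (ii) and the measurability claims. Finally, $S_t^\circ$ is the rank sum of the reflected sequence in which all digits are $0$. ∎

The same proof applies if we start at a stopping time and condition on the past.

**Lemma 2.** *There is an even rule with $\mathbb E\tau^2=O(n^{4/3})$. Moreover, after any stopping time, the conditional expected wait until the rank sum has a prescribed residue is $O(n^{5/3})$.*

*Proof.* Repeat $\mathcal H(\lceil\log_2n\rceil)$ until it returns a value $V<n$, and call this a round. By Lemma 1, given the earlier flips, the final rank sum is uniform modulo $n$ and independent of the length of the round.

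By Minkowski's inequality, the length of one run has $L^2$ norm $O(\sum_j2^{2j/3})=O(n^{2/3})$. Each run ends the round with probability at least $1/2$, so the same bound holds for a round. This proves the first claim. Each round ends at the prescribed residue with conditional probability $1/n$, so Wald's identity gives the second. ∎

From now on, let $L=\lceil2\log_2n\rceil$, and let $m=2^J$ be the least power of two with $m\ge n^{0.51}$. Outside a negligible event no digit takes more than $\log^2n$ trials, and then
$$t_0=O(m^{2/3}\log^3n)\le n^{0.35}\quad\text{for large }n.\tag{3}$$

A *target* consists of an almost surely finite stopping time $\rho\ge t_0$ and a uniformly distributed $U\in\{0,\dots,n-1\}$ that is known at time $\rho$. Both must depend only on $t_0$ and the later flips.

> **Algorithm 2.** $\mathcal R(n)$: Stopping at a Uniform Residue
>
> **Input:** An integer $n$, a target $(\rho,U)$, a sequence of flips
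>
> **Output:** The rank sum of all flips made, modulo $n$
>
> 1. Run $\mathcal H(J)$ $L$ times, obtaining $V_1,\dots,V_L$.
> 2. Flip until time $\rho$. Let $z$ be the least integer with $z\ge S_\rho^\circ$ and $z\equiv U\pmod n$.
> 3. For $i=1,\dots,L$:
>    - Put $z_i=z+2(i-1)m$.
>    - Flip until $S_t^\circ+V_1+\dots+V_{i-1}\ge z_i$, and let $\delta_i$ be the excess.
>    - Put $R_i=(\delta_i+V_i)\bmod m$. If $R_i\ge m/2$, set $Z=z_i+R_i+V_{i+1}+\dots+V_L$ and go to step 5.
> 4. Set $Z=z$.
> 5. Flip until $S_t\equiv Z\pmod n$, and stop.

An instruction "flip until" makes no flips if its condition already holds.

**Lemma 3.** *(i) $\mathcal R(n)$ is fair at every $a$ for which $(\rho,U)$ is a target.*

*(ii) Suppose also that $\rho\le2T$ outside a negligible event, and that each moment of $\rho$ is bounded by a power of $n$. Put $A=\{S_\rho\le U\}$ and $y=\sqrt{2(U+1)/a}$. Then*
$$\mathbb E\tau\le\tfrac23T-\mathbb E\Big[\frac{M_\rho}{ay};A\Big]+O\big(T\,\mathbb P(A^c)+n^{0.02}\big).\tag{4}$$

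*Proof.* (i) The algorithm terminates almost surely, by Lemmas 1 and 2 and because $S_t\to\infty$. Define $\delta_i$ and $R_i$ for all $i\le L$, as if the loop were never left.

Given $\mathcal G$, the excess $\delta_i$ is a function of $V_1,\dots,V_{i-1}$. So for each $i$, the vector $(R_1,\dots,R_i,V_{i+1},\dots,V_L)$ is a bijective image of $(V_1,\dots,V_L)$ and is conditionally uniform. It follows that the conditional law of $Z-z$ given $\mathcal G$ is a fixed law, depending only on $L$ and $m$. Thus $Z-z$ is independent of $U$, and $Z\equiv U+(Z-z)$ is uniform modulo $n$. We also see that step 4 is reached with probability $2^{-L}\le n^{-2}$.

(ii) Let $H$ be the first $t\ge\rho$ with $S_t\ge z+3Lm$. The loop ends by time $H$.

Suppose that $H\le m/2$, so that all jumps up to time $H$ are smaller than $m/2$. If the quantity monitored in pass $i$ starts at or below $z_i$, then $\delta_i<m/2$, and the next one starts at $z_i+\delta_i+V_i<z_{i+1}$. By induction, $\delta_i+V_i<3m/2$ for every $i$. Hence $R_i\ge m/2$ forces $R_i=\delta_i+V_i$, which means that $S_t=Z$ already. So step 5 makes flips only if $H>m/2$ or step 4 is reached.

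The event $H>m/2$ is negligible. Indeed, $\rho\le2T$ gives $z+3Lm=O(n)$, whereas $S_{m/2}\ge\binom{N_{m/2}}2$ has order $m^2\gg n$ outside a negligible event. Lemma 2 now gives $\mathbb E\tau\le\mathbb EH+O(1)$.

Let $h=\mathbb E[H\mid\mathcal F_\rho]$. For $\rho\le t\le H$ we have $S_t\le z+3Lm+t$. Optional stopping for $M$, applied first to truncations of $H$, and Jensen's inequality give
$$a\,h(h-1)/2\le z+3Lm-M_\rho+h .$$
Therefore
$$h\le\sqrt{2(z+3Lm-M_\rho)/a}+1+2/a .$$

On $A$ we have $z=U$, and by concavity the square root is at most $y+(3Lm-M_\rho)/(ay)$. On $A^c$ we use $z<S_\rho+n$ to bound it by $\rho+O(T)$. To obtain (4), take expectations and use
$$\mathbb Ey=\tfrac23T+O(1),\qquad \mathbb E(1/y)\le2/T,\qquad \mathbb E[\rho;A^c]\le2T\,\mathbb P(A^c)+o(1).\qquad∎$$

The *plain target* is drawn directly after time $t_0$. We generate von Neumann bits, $\lceil\log_2n\rceil$ at a time, until they spell a number $U<n$.

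**Theorem 1.** *With the plain target, $\mathcal R(n)$ has the following properties.*

*(i) It is a fair rule for every $n\ge2$.*

*(ii) For each $a\in(0,1)$, its expected number of flips is at most $\frac23\sqrt{2n/a}+O(n^{1/5})$.*

*(iii) It uses no precomputed table, and its number of arithmetic operations is linear in its number of flips.*

*Proof.* Claim (i) is Lemma 3(i), and (iii) follows from the description of the algorithms.

For (ii), the time $\rho$ has polynomially bounded moments, and by (3) it is at most $2n^{0.35}$ outside a negligible event. Since $S_\rho\le\rho^2$ and $U$ is uniform, $\mathbb P(A^c)=O(n^{-0.3})$. Since $-M_\rho\le a\rho^2$, the second term on the right of (4) is at most $O(n^{0.7}/T)=O(n^{1/5})$. ∎

## 5. Generating Uniform Distribution with the Fewest Flips

For a Brownian motion $B$, put
$$I_s=\int_0^su\,dB_u=sB_s-\int_0^sB_u\,du,\qquad W_s=2I_s-sB_s=\int_0^s(2u-s)\,dB_u .$$
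Both processes are centered Gaussian with covariance $\min(s,s')^3/3$, so they have the same law. The path $(W_u)_{u\le s}$ is uncorrelated with $B_s$, and hence independent of it.

Call $(B,\sigma)$ *admissible* if, in some filtration, $B$ is a Brownian motion and $\sigma$ is a stopping time with $\mathbb P(\sigma\le s)=s^2$ for $0\le s\le1$. Define
$$\kappa=\sup\big\{\mathbb E[I_\sigma/\sigma]:(B,\sigma)\text{ admissible}\big\}.$$
The payoff resembles that of Chow and Robbins [6], and the constraint on $\sigma$ is of the kind studied in [3, 4].

We have $\kappa<\infty$, because $|I_s/s|\le2\max_{u\le1}|B_u|$ for $s\leq1$. To see that $\kappa>0$, let $w$ be an independent uniform variable on $[0,1]$, and let $\Phi$ be the normal distribution function. Put $\sigma=\sqrt w$ if $w\le\frac14$, and $\sigma^2=1-\frac34\Phi(\sqrt{24}\,I_{1/2})$ otherwise. Then $\mathbb E[I_\sigma/\sigma]=\mathbb E[I_{1/2}/\sigma;\,w>\frac14]$, which is positive because $1/\sigma$ increases with $I_{1/2}$ on that event.

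For an integer $r\ge3$, let $s_i=i/r$. Choose $c_1,\dots,c_{r-1}$ successively, and put $c_r=-\infty$, so that
$$\nu(I)=\min\{i\geq1:I_{s_i}>c_i\}\quad\text{satisfies}\quad\mathbb P(\nu(I)\le i)=s_i^2 .$$
This is possible because $I_{s_i}$ has no atoms. Set
$$\kappa_r=\mathbb E\Big[\frac{I_{s_{\nu(I)}}}{s_{\nu(I)}}\Big],\qquad \omega_r=\mathbb E\sup_{\substack{0<s,s'\le1\\|s-s'|\le1/r}}\Big|\frac{I_s}s-\frac{I_{s'}}{s'}\Big| .$$
By dominated convergence, $\omega_r\to0$. The next lemma is proved in Appendix A.

**Lemma 4.** *Let $(B,\sigma)$ be admissible.*

*(i) $\mathbb E[I_\sigma/\sigma]\le\kappa_r+\omega_r$.*

*(ii) If $\mathbb P(\sigma\le s\mid B_s)=s^2$ for every $s\in[0,1]$, then $\mathbb E[I_\sigma/\sigma]\le\frac12\kappa_r+\omega_r$.*

We can now prove the main theorem.

**Theorem 2.** *For every fixed $a\in(0,1)$, the following hold as $n\to\infty$.*

*(i) Every sequence of fair rules satisfies*
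$$\mathbb E_a\tau_n\ge\tfrac23T-\big(\tfrac\kappa2+o(1)\big)\sqrt{bT/a}.$$

*(ii) One sequence of fair rules, not depending on $a$, attains this bound.*

*(iii) Among rules that need only be fair at $a$, the infimum of $\mathbb E_a\tau$ is*
$$\tfrac23T-(\kappa+o(1))\sqrt{bT/a}.$$

*Proof.* Define the gain of $\tau=\tau_n$ by $g_n=(\frac23T-\mathbb E_a\tau)/\sqrt{bT/a}$.

**Step 1: rules fair at $a$ have $\limsup g_n\le\kappa$.** Pass to a subsequence along which $g_n$ tends to its upper limit. We may assume that $g_n\ge0$.

Let $Z=S_\tau\bmod n$. Since $2S_t/a\le t^2+2M_t/a$, we have $t\ge\sqrt{2S_t/a}-M_t/(at)$ for $t\ge1$. Also $\sqrt{S_\tau}\ge\sqrt Z+(\sqrt2-1)\sqrt n$ whenever $S_\tau\ge n$. As $Z$ is uniform,
$$\mathbb E\tau\ge\tfrac23T+(\sqrt2-1)\,T\,\mathbb P(S_\tau\ge n)-\tfrac1a\,\mathbb E[M_\tau/\tau]-O(1).\tag{5}$$

By (2), $M_\tau/\tau$ has $L^2$ norm $O(\sqrt T)$. So (5) forces $\mathbb P(S_\tau\ge n)\to0$. Since $\tau/T$ is tight and $(\tau/T)^2-S_\tau/n=(\tau-2M_\tau/a)/T^2$, we obtain
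$$(\tau/T)^2-Z/n\to0\quad\text{in probability.}\tag{6}$$

Let $B^n_s=(N_{\lfloor sT\rfloor}-a\lfloor sT\rfloor)/\sqrt{abT}$. By Donsker's theorem, $(B^n,\tau/T)$ converges in law along a further subsequence to some $(B,\sigma)$. By (6), $\sigma^2$ is uniform on $[0,1]$. Independence of future increments from the past passes to the limit, so $(B,\sigma)$ is admissible in the filtration it generates.

By (1), $M_\tau/(\tau\sqrt{abT})$ converges in law to $I_\sigma/\sigma$, and by (2) its mean converges too. Thus (5) gives
$$\limsup g_n\le\mathbb E[I_\sigma/\sigma]\le\kappa.\tag{7}$$

**Step 2: fair rules have $\limsup g_n\le\frac12\kappa_r+\omega_r$.** Continue with the notation of Step 1. Fix $\theta\in\mathbb R$ and let $a'=a+\theta\sqrt{ab/T}$. The density $\Lambda_t$ of $\mathbb P_{a'}$ with respect to $\mathbb P_a$ on $\mathcal F_t$ satisfies
$$\mathbb E_a\Lambda_t^2=(1+\theta^2/T)^t,\qquad \log\Lambda_{\lfloor sT\rfloor}=\theta B_s^n-\theta^2s/2+o_{\mathbb P}(1).$$

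For $\gamma>0$, the event $\{\tau\le2T,\ |(\tau/T)^2-Z/n|\le\gamma\}$ lies in $\mathcal F_{\lfloor2T\rfloor}$. Its probability tends to $1$ under $\mathbb P_a$, and hence under $\mathbb P_{a'}$ by the Cauchy–Schwarz inequality. Since $Z$ is also uniform under $\mathbb P_{a'}$, for $0\leq s\le1$ we get
$$s^2=\lim\mathbb P_{a'}(\tau\le sT)=\mathbb E\big[e^{\theta B_s-\theta^2s/2};\,\sigma\le s\big].$$
This holds for every $\theta$, so uniqueness of Laplace transforms gives $\mathbb P(\sigma\le s\mid B_s)=s^2$. Now apply (7) and Lemma 4(ii).

**Step 3: an adaptive target.** Fix $r\ge3$ and put $\varepsilon=2/r$. Until Step 5, constants may depend on $r$.

The construction makes at most $r+2$ auxiliary random choices, each among at most $n$ outcomes. To make one, we generate the binary digits of a uniform variable by von Neumann's method until the outcome is determined. More than $k$ digits are needed with probability at most $n2^{-k}$. So the auxiliary choices use at most $n^{0.1}$ flips outside a negligible event.

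The construction also flips up to $r$ blocks of a common length $q$. Number the block flips consecutively as $X_0',X_1',\dots$, skipping all other flips. For the analysis, we regard them as read from a separate i.i.d. sequence, so that all $r$ blocks are defined. Put
$$K_i=\sum_{u<iq}X_u',\qquad Q_i=\sum_{u<iq}(2u-iq+1)X_u',\qquad\Delta_i=Q_i-Q_{i-1}.$$
Let $F_i$ be the conditional distribution function of $\Delta_i$ given $q$ and $K_i$. It does not depend on $a$. With an auxiliary uniform variable $w_i$, define
$$\Theta_i=\big\lfloor n\big((1-w_i)F_i(\Delta_i-)+w_iF_i(\Delta_i)\big)\big\rfloor .$$
This randomized conditional transform is the device behind conformal $p$-values [16].

Given $q$, the $\Theta_i$ are independent and uniform on $\{0,\dots,n-1\}$. To see this, suppose that $(\Theta_1,\dots,\Theta_{i-1})$ is uniform and independent of $K_{i-1}$. The pair $(\Theta_i,K_i)$ is a function of $K_{i-1}$, block $i$ and $w_i$, so it is independent of that vector. By construction $\Theta_i$ is uniform and independent of $K_i$, which completes the induction.

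Put $v_j=\sqrt{(s_j^3-s_{j-1}^3)/3}$, and define
$$\hat\nu=\min\Big\{i\geq1:\sum_{j\le i}v_j\,\Phi^{-1}\Big(\frac{\Theta_j+1/2}n\Big)>c_i\Big\},\qquad p_i=\mathbb P(\hat\nu\le i).$$
The numbers $p_i$ depend on neither $a$ nor $q$.

> **Algorithm 3.** $\mathcal T(n,r)$: Choosing the Target Along the Way
>
> **Input:** Integers $n$ and $r$, the flips after time $t_0$
>
> **Output:** An integer $U\in\{0,\dots,n-1\}$, returned at time $\rho$
>
> 1. Make $k=\lceil n^{1/4}\rceil$ flips. Put $\hat a=(1+\#\text{heads})/(k+2)$ and $q=\lceil(1-\varepsilon)\sqrt{2n/\hat a}\,/r\rceil$.
> 2. With probability $\varepsilon$, return $U=\lfloor nw\rfloor$, where $w$ is uniform on $[0,\varepsilon)$.
> 3. Otherwise flip blocks, drawing $\Theta_i$ after block $i$, until $i=\hat\nu$.
> 4. Return $U=\lfloor n(\varepsilon+(1-\varepsilon)w)\rfloor$, where $w$ is uniform on $[p_{\hat\nu-1},p_{\hat\nu})$.

In line 4, $w$ is uniform on $[0,1)$ after averaging over $\hat\nu$. Hence $U$ is exactly uniform for every $a$, and $\mathcal R(n)$ with this target is fair. The hypotheses of Lemma 3(ii) hold, by Hoeffding's inequality for $\hat a$ and the deterministic bound $q=O(n^{5/8})$.

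**Step 4: the gain of this target.** If the algorithm returns in line 2, then $\rho\le2n^{0.35}$ outside a negligible event. As in Theorem 1, this case adds at most $O(n^{1/5})$ to the last two terms of (4).

Now condition on the other case, which has probability $1-\varepsilon$. We have $rq/T\to1-\varepsilon$ in probability. Let $B$ be the Donsker limit of the block flips on the time scale $rq$, and put $\lambda=\sqrt{ab(rq)^3}$. Then the variables $Q_i/\lambda$ converge jointly to $W_{s_i}$.

We use the central limit theorem for sampling without replacement [9]. Suppose that weights $\alpha_1,\dots,\alpha_N$ sum to zero, that $\max\alpha_u^2/\sum\alpha_u^2\to0$, and that $k/N\to a$. Then their sum over a uniform $k$-subset, divided by $\sqrt{ab\sum\alpha_u^2}$, is asymptotically standard normal.

The coefficients of $\Delta_i$ sum to zero, are $O(q)$, and have sum of squares asymptotic to $(rq)^3v_i^2$. Hence $\sup_x|F_i(\lambda v_ix)-\Phi(x)|\to0$ in probability, and so
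$$v_i\,\Phi^{-1}\big((\Theta_i+\tfrac12)/n\big)-\Delta_i/\lambda\to0\quad\text{in probability.}$$
Thus $\hat\nu$ converges, jointly with the block flips, to $\nu=\nu(W)$. In particular $p_i\to s_i^2$.

The flips outside the blocks contribute $O_{\mathbb P}(n^{0.7})$ to $M_\rho$. They also shift the ranks within each block by a common amount $O_{\mathbb P}(n^{0.35})$, which changes $M_\rho$ by $O_{\mathbb P}(n^{0.6})$. Both amounts are small compared with $\lambda\asymp n^{3/4}$. Therefore
$$(M_\rho/\lambda,\ y/T)\Rightarrow(I_{s_\nu},\ \eta),\qquad\eta^2=\varepsilon+(1-\varepsilon)w,$$
where, given $B$, the variable $w$ is uniform on $[s_{\nu-1}^2,s_\nu^2)$.

Since $s_i^2-s_{i-1}^2<\varepsilon$, we have
$$\varepsilon+(1-\varepsilon)s_{i-1}^2\ge(1-\varepsilon)s_i^2+\varepsilon^2.\tag{8}$$
On $\{\hat\nu=i\}$, Hoeffding's inequality gives $S_\rho/n\le(1-\varepsilon)^2s_i^2+\varepsilon^2/2$ outside a negligible event. Meanwhile $U/n$ is at least the left side of (8) minus $o(1)$. So $A^c$ is negligible in the present case.

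Moreover $y\ge\sqrt\varepsilon\,T$ and $\mathbb EM_\rho^2=O(\mathbb E\rho^3)=O(T^3)$, so we may pass to the limit in (4). This gives
$$\liminf g_n\ge(1-\varepsilon)^{5/2}\,\mathbb E[I_{s_\nu}/\eta].$$
Now $I_s=\frac12W_s+\frac s2B_s$, and $B_{s_i}$ is independent of $\{\nu=i\}$. Hence
$$\liminf g_n\ge\tfrac12\kappa_r',\qquad\text{where }\kappa_r'=(1-\varepsilon)^{5/2}\,\mathbb E[W_{s_\nu}/\eta].\tag{9}$$
The argument applies equally along any sequence of biases converging in $(0,1)$. So (9) holds uniformly on compact sets of biases.

**Step 5: letting $r\to\infty$.** By (8), $(1-\varepsilon)s_\nu^2\le\eta^2\le s_\nu^2+\varepsilon$. Since $\mathbb P(s_\nu\le s)\le s^2$, the ratio $s_\nu/\eta$ is bounded and tends to $1$ in probability. As $\sup_{s\leq1}|W_s/s|$ is square integrable, it follows that $\kappa_r'-\kappa_r\to0$.

If $a$ is known, replace $Q_i$ by $\sum_{u<iq}u(X_u'-a)$, and let $F_i$ be the distribution function of $\Delta_i$ under $\mathbb P_a$ given only $q$. The $\Theta_i$ are then independent and uniform under $\mathbb P_a$, so the rule is fair at $a$. Step 4 applies with the ordinary central limit theorem and with $\nu=\nu(I)$. It gives $\liminf g_n\ge\kappa_r'$, without the factor $\frac12$.

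Step 1 and Lemma 4(i) now yield $\kappa_r'\le\kappa\le\kappa_r+\omega_r$. So both $\kappa_r$ and $\kappa_r'$ tend to $\kappa$. This proves (iii) and, with Step 2, also (i).

For (ii), choose $n_3<n_4<\cdots$ such that the target $\mathcal T(n,r)$ gives $g_n\ge\frac12\kappa_r'-\frac1r$ for all $n\ge n_r$ and all $a\in[\frac1r,1-\frac1r]$. Use this target for $n_r\le n<n_{r+1}$, and use the plain target for $n<n_3$. ∎

## 6. Generating Uniform Distribution Independent of the Stopping Time

Let $C(t,k,j)$ be the set of strings of length $t$ with $k$ heads and rank sum congruent to $j$ modulo $n$. Put $e(t,k)=\min_j|C(t,k,j)|$.

Part (i) below applies the Aldous–Diaconis construction of a fastest strong uniform time [1] to each head count separately. The counterpart for unrestricted outputs is in [14].

**Theorem 3.** *For every $n\ge2$ there is an even rule $\tau^*$ with the following properties.*

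*(i) For every even rule $\tau$, every $a\in(0,1)$ and every $t$,*
$$\mathbb P_a(\tau\le t)\le\mathbb P_a(\tau^*\le t)=n\sum_ke(t,k)\,a^kb^{t-k}.$$

*(ii) For fixed $a\in(0,1)$ and $x>0$, as $n\to\infty$,*
$$\mathbb P_a\big(\tau^*>x\,(n^2/ab)^{1/3}\big)\to2\sum_{k\ge1}(-1)^{k-1}e^{-\pi^2k^2x^3/6}.$$

*(iii) For fixed $a\in(0,1)$, $\mathbb E_a\tau^*\sim c_*(n^2/ab)^{1/3}$, where*
$$c_*=2\,\Gamma(4/3)\,(6/\pi^2)^{1/3}\sum_{k\ge1}(-1)^{k-1}k^{-2/3}.$$

*Proof.* Let $\tau$ be even. The increments of the rank sum are independent, so $\mathbb P_a(\tau\le t,\ S_t\equiv j)$ does not depend on $j$. The polynomials $a^kb^{t-k}$ are linearly independent. Hence the number of strings in $C(t,k,j)$ with $\tau\le t$ does not depend on $j$, and it is at most $e(t,k)$. This proves the bound in (i).

We construct $\tau^*$ inductively, so that exactly $e(t,k)$ strings in each $C(t,k,j)$ have $\tau^*\le t$. At $t=0$ this number is $0$. For $t\ge1$, exactly $e(t-1,k)+e(t-1,k-1)$ strings in each $C(t,k,j)$ have stopped earlier, so this sum is at most $e(t,k)$. Stop further strings at time $t$, in lexicographic order, until the total is $e(t,k)$.

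Equally many strings stop for each $j$. Also, by the bound just proved, $\tau^*$ is stochastically at most the rule of Lemma 2. Thus $\tau^*$ is even, and $\mathbb E(\tau^*)^2=O(n^{4/3})$.

For (ii), let $t=\lfloor x(n^2/ab)^{1/3}\rfloor$, and rewrite (i) as
$$\mathbb P(\tau^*\le t)=\mathbb E\big[n\min_j\mathbb P(S_t\equiv j\mid N_t)\big].\tag{10}$$
Given $N_t=k$, the variable $S_t-\binom k2$ is the inversion number of a uniform two-letter word. Its variance is $v^2=k(t-k)(t+1)/12$. The local limit theorem [5, Theorem 4.5] gives, for $k/t\to a$ and uniformly in the integer $i$,
$$\mathbb P(S_t=i\mid N_t=k)=\frac1{\sqrt{2\pi}\,v}\Big(e^{-(i-k(t-1)/2)^2/2v^2}+O(1/t)\Big).$$

Here $v^2/n^2\to x^3/12$. Let $f$ be the density of the normal law $N(0,x^3/12)$ wrapped onto $\mathbb R/\mathbb Z$. Sum the local estimate over a bounded number of representatives of each residue, and then let that number grow. This shows that
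$$\liminf\ n\min_j\mathbb P(S_t\equiv j\mid N_t=k)\ge\min f .$$
Conversely, the minimum is at most the average over any arc of residues. Weak convergence and shrinking arcs give the matching upper bound.

By Jacobi's product formula, $f$ is smallest at $1/2$, and Poisson summation gives
$$f(1/2)=1+2\sum_{k\ge1}(-1)^ke^{-\pi^2k^2x^3/6}.$$
Bounded convergence in (10) proves (ii).

The second moment bound makes $\tau^*/n^{2/3}$ uniformly integrable, so (iii) follows by integrating the limit in (ii) over $x$. Termwise integration is valid because the alternating partial sums are dominated by the first term. ∎

**Remark.** For a large prime $p$, Lei's rule takes about $p$ flips. Theorem 3 gives the same output statistic, with the same uniformity and independence of the stopping time, after order $p^{2/3}$ flips. Theorem 1 gives uniformity alone after order $p^{1/2}$ flips. These comparisons are asymptotic, and the parameters of Algorithm 2 are not tuned for small $n$. We claim linear running time only for the rule of Theorem 1.

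## Appendix A. Proof of Lemma 4

Part (i) is a discrete form of the known optimality of barriers in distribution-constrained stopping [4]. We prove both parts together, by showing that the barrier leaves the stochastically smallest surviving law.

Let $\mu=\lceil r\sigma\rceil$. Replacing $\sigma$ by $s_\mu$ changes $\mathbb E[I_\sigma/\sigma]$ by at most $\omega_r$. Optional stopping and summation by parts give
$$\mathbb E[I_{s_\mu}/s_\mu]=\sum_{i=1}^{r-1}\Big(\frac1{s_i}-\frac1{s_{i+1}}\Big)\mathbb E[I_{s_i};\mu\le i].\tag{11}$$
The same formula with $\nu(I)$ in place of $\mu$ gives $\kappa_r$.

Put $(Y_i,G_i)=(0,I_{s_i})$ in case (i), and $(Y_i,G_i)=(B_{s_i},W_{s_i})$ in case (ii). Let $\nu=\min\{i\geq1:G_i>c_i\}$. In both cases
$$\mathbb P(\mu>i\mid Y_i)=\mathbb P(\nu>i\mid Y_i)=1-s_i^2.\tag{12}$$
Moreover, $(Y_i,G_i-G_{i-1})$ is a linear function of $Y_{i-1}$ plus a Gaussian vector independent of the past at time $s_{i-1}$.

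We claim that for $0\le i<r$, and every Lipschitz function $\phi(y,g)$ that is nondecreasing in $g$,
$$\mathbb E[\phi(Y_i,G_i);\mu>i]\ge\mathbb E[\phi(Y_i,G_i);\nu>i].\tag{13}$$
There is equality for $i=0$. For the inductive step, let
$$\psi(y,g)=\phi(y,\min(g,c_i))-\phi(y,c_i)\le0.$$
The conditional expectation of $\psi(Y_i,G_i)$ at time $s_{i-1}$ is a Lipschitz function of $(Y_{i-1},G_{i-1})$, nondecreasing in its second argument. The inductive hypothesis and (12) therefore give
$$\begin{aligned}
\mathbb E[\phi(Y_i,G_i);\mu>i]&\ge\mathbb E[\psi(Y_i,G_i);\mu>i-1]+\mathbb E[\phi(Y_i,c_i);\mu>i]\\
&\ge\mathbb E[\psi(Y_i,G_i);\nu>i-1]+\mathbb E[\phi(Y_i,c_i);\nu>i]\\
&=\mathbb E[\phi(Y_i,G_i);\nu>i].
\end{aligned}$$
The last equality holds because $\psi(Y_i,G_i)=0$ on $\{\nu=i\}$, while $G_i\le c_i$ on $\{\nu>i\}$. This proves (13).

Take $\phi(y,g)=g$. Since $\mathbb EG_i=0$, we obtain $\mathbb E[G_i;\mu\le i]\le\mathbb E[G_i;\nu\le i]$. In case (i), this bounds (11) by $\kappa_r$. In case (ii), (12) gives $\mathbb E[B_{s_i};\mu\le i]=0$, so $\mathbb E[I_{s_i};\mu\le i]=\frac12\mathbb E[G_i;\mu\le i]$. As $W$ has the same law as $I$, this bounds (11) by $\frac12\kappa_r$. ∎
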